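# When Source Labels and Target Bags Multiply: Near-Tight Minimax Bounds for Covariate-shifted Hybrid LLP

Claude

*Autonomous unpublished manuscript*

## Abstract

In covariate-shifted hybrid learning from label proportions (LLP), a learner receives $n$ labeled source examples and $m$ random bags of $k$ target instances, each bag carrying only its average label. We study the minimax squared error on target instances. The regression function lies in a known class of $[0,1]$-valued functions, the label variance is at most a known $\sigma^2$, and the feature distributions are arbitrary subject to a known bound on the shift.

We give one formula, in terms of the fat-shattering dimension, which bounds this risk from above for every class, and from below whenever the class is convex or $\sigma\ge(n+mk)^{-2}$. The two bounds differ by polylogarithmic factors in the risk and in the dimension. At low noise, the two kinds of data together can be polynomially better than either alone. For noiseless Lipschitz regression on an interval, with bounded density ratio, the risk is
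$$\frac1{m(n+m)}+\frac1{n+mk}$$
up to logarithmic factors. Finally, for Hölder classes with exponent in $(1/2,1)$, we give an instance where a hypothesis can fit every source label and every bag-label exactly and still miss this gain.

## 1 Introduction

In learning from label proportions (LLP), training instances come in *bags*, and only the average label of each bag is revealed. The predictor is still judged on individual instances. Data of this form arises when labels are aggregated for privacy, as in conversion reporting for online advertising.

Often some individually labeled data is also available, but from a different population. Singh et al. (2024) formalized this as *covariate-shifted hybrid LLP*. Labeled examples come from a *source* distribution, bags come from a *target* distribution, and the law of the label given the features is common to both. They bounded the instance-level loss by $16k$ times the loss on sufficiently many bags of size $k$. To offset the factor $k$, they proposed training on a sum of the bag loss, the source loss and an alignment penalty. This leaves open how much of the cost of aggregation source data can actually recover.

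For worst-case label noise, the known rates for LLP are those of supervised learning with one label per bag (Busa-Fekete et al., 2025). This suggests that $n$ source labels and $m$ bags should simply add up. We show that this is false for accurate labels. A bag reveals only one number, but that number depends on $k$ instances. Bags are therefore good at detecting large errors on rare instances, and poor at resolving fine detail. A source sample with $m\ll n\ll mk$ has the opposite strengths. Moreover, the detail learned from the source can be subtracted from the bag-labels, which exposes the rare errors.

The main contribution of this paper is a formula that makes this division of labor precise for every function class, bag size and noise level. We work in the well-specified setting, and take the worst case over feature distributions obeying a given bound on the shift. The formula is always an upper bound on the minimax risk. It is also a lower bound if the class is convex or $\sigma\ge(n+mk)^{-2}$. Both statements are up to polylogarithmic factors in the risk and the dimension.

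As an example, take noiseless Lipschitz regression on an interval, with bounded density ratio, $m=\sqrt n$ and $k=n$. Up to logarithms, the source alone gives risk $1/n$, the bags alone give $1/n$, and together they give $n^{-3/2}$. Revealing all $mk$ target labels would not improve this rate.

## 2 Previous Related Work

*Learning from Label Proportions (LLP).* For random bags, Busa-Fekete et al. (2023) introduced unbiased surrogate labels and Li et al. (2024) obtained fast rates. Busa-Fekete et al. (2025) and Applebaum et al. (2025) proved the excess risk bound $\tilde O(\log|\mathcal F|/m)$ for finite well-specified classes with binary labels. Its dependence on $m$ is optimal for worst-case noise. These works use no source data. Singh et al. (2024) treat the hybrid problem for classes of finite pseudo-dimension, without a minimax analysis.

*Domain Adaptation.* Kpotufe and Martinet (2021) and Hanneke and Kpotufe (2019) give rates for labeled source and target samples, which are essentially the better of the two single-sample rates. Faster combined rates appear in Zamolodtchikov (2026) and Xiang et al. (2026), where the two labeled samples cover different regions. Our gain has a different cause: it occurs even with no shift, and it then disappears at $k=1$.

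*Recovery from Random Information.* Point evaluations and random linear measurements are compared in Hinrichs et al. (2021) and Sonnleitner and Ullrich (2023). Bags lie between these two kinds of information.

*Techniques.* We use the covering bound of Alon et al. (1997), double sampling as in Anthony and Bartlett (2000), median-of-means tournaments (Lugosi and Mendelson, 2020), and intersection of intervals in the manner of Lepski (1990). Our bag statistic is a variant of the centered estimator of Applebaum et al. (2025), who also use a tournament. Treating the current error as extra noise is familiar from compressed sensing (Donoho et al., 2009).

## 3 Preliminaries

Let $\mathcal F$ be a class of functions from a domain $\mathcal X$ to $[0,1]$. Let $P$ and $Q$ be the source and target distributions on $\mathcal X$. Labels are real, and their conditional law, common to both domains, satisfies
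$$\mathbb E[y\mid x]=f(x)\ \text{ for some } f\in\mathcal F,\qquad \operatorname{Var}(y\mid x)\le\sigma^2,$$
where $\sigma\in[0,1]$. As is customary, we suppress questions of measurability; none arise for countable $\mathcal F$.

*Source Examples and Target Bags.* The learner receives $n\ge0$ iid labeled examples with features from $P$. Independently, it receives $m\ge0$ bags. Each bag $B$ consists of $k$ fresh iid instances from $Q$, together with their average label $y_B$. We write $N=n+mk$, assume $N\ge3$, and put $\ell=\ln N$.

*Covariate Shift.* Fix $\psi:[0,1]\to[0,1]$ such that $\psi(0)=0$ and $\psi(q)/q$ is nondecreasing and at most $1$. We require
$$P(A)\ge\psi(Q(A))\quad\text{for all }A\subseteq\mathcal X. \tag{1}$$
For example, $dQ/dP\le\kappa$ corresponds to $\psi(q)=q/\kappa$. The moment bound $\mathbb E_P(dQ/dP)^2\le\kappa$ implies (1) with $\psi(q)=q^2/\kappa$.

*Minimax Risk.* The excess instance-level loss of $h$ on the target is $\|h-f\|_Q^2=\mathbb E_Q(h-f)^2$. Define
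$$R^*=\inf_{\hat h}\ \sup\ \mathbb E\|\hat h-f\|_Q^2 ,$$
where the supremum is over all $P$, $Q$ and label laws as above. The learner knows $\mathcal F,\psi,\sigma$, but not $P$ or $Q$. Its output need not lie in $\mathcal F$, and its running time is unrestricted.

*Function Classes and Fat-shattering Dimension.* Points $x_1,\dots,x_d$ are $\gamma$-shattered if there are thresholds $t_i$ such that, for each $b\in\{\pm1\}^d$, some $f_b\in\mathcal F$ has $b_i(f_b(x_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\mathrm{fat}(\gamma)$. It never exceeds the pseudo-dimension.

A $\gamma$-cover of a class on a finite set of points is a subclass that approximates each member to within $\gamma$ at all those points. Let $\mathcal N(\gamma,\mathcal G,s)$ be the largest size of a minimum $\gamma$-cover of $\mathcal G$ on at most $s$ points. Suppose the values of $\mathcal G$ at each point lie in an interval of length $r\ge\gamma$. Then
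$$\ln\mathcal N(\gamma,\mathcal G,s)=O\big((1+\mathrm{fat}_{\mathcal G}(\gamma/8))\ln^2(2sr/\gamma)\big) \tag{2}$$
(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Implied constants are absolute unless stated otherwise.

### 3.1 Our Contributions

Consider errors of height $\gamma$ on a set of target mass $q$. They cost $\gamma^2q$. We define the *capacity* of the data to resolve them as
$$\mathrm{cap}(\gamma,q)=n\,\psi(q)\min\Big\{1,\frac{\gamma^2}{\sigma^2}\Big\}+m\min\Big\{1,\ kq,\ \frac{q\gamma^2}{\sigma^2}\Big\}, \tag{3}$$
dropping the fractions when $\sigma=0$. The three entries of the last minimum say that a bag yields one number, that it must meet the set, and that the signal must exceed the noise.

Errors should be unavoidable when the dimension at scale $\gamma$ exceeds the capacity. Accordingly, for $t>0$, let
$$\rho(t)=\sup\Big\{\gamma^2q:\ \gamma\in[1/N,1],\ q\in(0,1],\ \ 1+\mathrm{fat}(\gamma)\ge t\,\big(1+\mathrm{cap}(\gamma,q)\big)\Big\},$$
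with $\sup\emptyset=0$. In the next two theorems, $C$ is a sufficiently large absolute constant.

**Theorem 3.1.** For every $\mathcal F,\psi,\sigma,n,m,k$ as above,
$$R^*\le C\ell^2\,\rho\big(1/(C\ell^5)\big).$$

**Theorem 3.2.** If $\sigma\ge N^{-2}$, or if $\mathcal F$ is convex, then
$$R^*\ge\rho(C\ell^4)/C.$$

At scales where $\mathrm{fat}(\gamma)$ exceeds a polylogarithm of $N$, the change in the argument of $\rho$ amounts to rescaling $n$ and $m$ polylogarithmically. Scales of smaller dimension enter only the upper bound. Some such slack is necessary, since the constant functions have dimension one and are learned exactly from one noiseless observation.

Theorem 3.2 also needs some hypothesis, because in a general class one exact label can encode all of $f$ (Bartlett et al., 1996). Its proof uses Gaussian noise when $\sigma\ge N^{-2}$, and noiseless labels otherwise.

At $\sigma=1$ the capacity is $\gamma^2(n\psi(q)+mq)$, and the bag size plays no role. Without noise the behavior is quite different.

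**Corollary 3.3.** Let $\mathcal F$ be convex, with $1+\mathrm{fat}(\gamma)=\Theta(\gamma^{-\alpha})$ on $(0,1]$ for some $0<\alpha<2$. Let $\sigma=0$, $\psi(q)=q/\kappa$ and $n'=n/\kappa$. For $m\ge1$,
$$R^*=\tilde\Theta\Big(\frac{m^{1-2/\alpha}}{n'+m}+\frac1{n'+mk}\Big).$$
For $m=0$, $R^*=\tilde\Theta(1/(1+n'))$. Here $\tilde\Theta$ hides constants and powers of $\ell$ that depend only on $\mathcal F$.

This covers Hölder balls of smoothness $\beta>D/2$ on $[0,1]^D$, with $\alpha=D/\beta$. It also covers the Lipschitz functions and the monotone functions on an interval, with $\alpha=1$.

The second term is the rate with all $mk$ target labels visible. The first term is thus the whole cost of aggregation, and the source divides it by $1+n'/m$. For $\alpha=1$, aggregation is free up to logarithms once $n'+m\ge k$.

Our last result shows that fitting the data does not by itself secure this gain. Let $\mathcal F_\beta$ consist of all $h:[0,1]\to[0,1]$ with $|h(x)-h(x')|\le|x-x'|^\beta$.

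**Theorem 3.4.** Fix $\beta\in(1/2,1)$. Let $\sigma=0$, $k=n$ and $m=\lfloor n^{(1-\beta)/2}\rfloor$. For all large $n$ there are $P=Q$ and $f\in\mathcal F_\beta$ such that the following holds with probability at least $1/8$. Some $h\in\mathcal F_\beta$ fits all source labels and all bag-labels exactly, yet $\|h-f\|_Q^2\ge1/(128n)$.

By Corollary 3.3, the minimax risk here is $\tilde O(m^{1-2\beta}/n)$, which is polynomially smaller. Hence no bound that is uniform over $\mathcal F_\beta$, and depends on $h$ only through its source and bag losses, can yield the optimal rate.

## 4 Proof of Theorem 3.1

At each scale $\gamma$ we select a function that is within $15\gamma$ of $f$ outside a set of small target mass. The selection uses the source or the bags, according to which term of (3) is large. The bag selection needs a current predictor, whose error acts as extra noise. Merging all the scales halves the bound on this error, and we repeat with fresh bags.

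For $\gamma\in[1/N,1]$ with $\mathrm{fat}(\gamma/8)<\infty$, put
$$H=H_\gamma=\big\lceil\ln\mathcal N(\gamma,\mathcal F,2N)+10\ell\big\rceil=O\big(\ell^2(1+\mathrm{fat}(\gamma/8))\big). \tag{4}$$

Both selections are tournaments on a cover. In a *test* between two candidates, an odd number $K$ of independent blocks of data vote, and the loser is eliminated. If each block errs with probability at most $1/4$, Hoeffding's inequality shows that the test errs with probability at most $e^{-K/8}$. We run all the specified tests and output any survivor, or any candidate if none survives.

**Selection from the source.**

**Lemma 4.1.** If $n\ge1$, one can select $c\in\mathcal F$ from the source sample so that, with probability $1-O(N^{-10})$,
$$P(|c-f|>7\gamma)=O\big(H\max\{1,\sigma^2/\gamma^2\}/n\big).$$

*Proof.* Condition on the source instances $z_i$. Take a minimum $\gamma$-cover on them, and let $c^*$ be a member within $\gamma$ of $f$ there. Put $b=\max\{1,\lceil4\sigma^2/\gamma^2\rceil\}$ and $K=24H+1$.

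Test an ordered pair $(c,c')$ if $c(z_i)-c'(z_i)>4\gamma$ for at least $Kb$ indices. To do so, form $K$ disjoint blocks of $b$ such indices. A block votes for $c$ if its sum of $y_i-(c+c')(z_i)/2$ is positive, and for $c'$ otherwise.

Each summand has mean at least $\gamma$ if $c=c^*$, and at most $-\gamma$ if $c'=c^*$. By Chebyshev's inequality, a block votes against $c^*$ with probability at most $\sigma^2/(b\gamma^2)\le1/4$. So $c^*$ wins all its tests, except with probability $2e^He^{-3H}$.

On this event no other survivor was tested against $c^*$. A survivor therefore differs from $c^*$ by more than $4\gamma$ at fewer than $2Kb$ source instances. At all the others it is within $5\gamma$ of $f$. Apply Lemma A.1 with $a=5$. ∎

**Selection from the bags.**

**Lemma 4.2.** Suppose we are given $g$ and $\tau>0$ with $\|g-f\|_Q^2\le\tau^2$, a number $q\in(0,1]$, and $m_0\le m$ bags independent of $g$. There is an absolute constant $C_1$ such that, if
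$$m_0\min\Big\{1,\ kq,\ \frac{q\gamma^2}{\sigma^2+\tau^2}\Big\}\ge C_1H, \tag{5}$$
then one can select $c\in\mathcal F$ with $Q(|c-f|>15\gamma)\le9\ell q$, with probability $1-O(N^{-10})$.

*Proof.* Form three groups of $\lfloor m_0/3\rfloor$ bags. Each group has $s\ge m_0k/4$ instances, and (5) gives $sq\ge C_1H/4$.

*The cover.* Take a minimum $\gamma$-cover on the instances of the first group, and let $c^*$ be a member within $\gamma$ of $f$ there. By Lemma A.1 with $a=1$, except with probability $2e^{-H}$, the set $E=\{|c^*-f|>3\gamma\}$ satisfies
$$Q(E)\le32H/s\le q. \tag{6}$$

*The test sets.* For each ordered pair $(c,c')$ in the cover, and each $\Delta=12\gamma2^j<1$ with integer $j\ge0$, consider
$$A=\{x:\ \Delta<c(x)-c'(x)\le2\Delta\}.$$
There are at most $2\ell$ values of $\Delta$, and at most $e^{2H}$ sets in all. Call $A$ *heavy* if it contains at least a $q$ fraction of the instances of the second group. By Chernoff bounds, except with probability $e^{2H-sq/6}\le e^{-H}$, every heavy set has $Q(A)\ge q/2$ and every other set has $Q(A)\le2q$. Condition on the first two groups, and assume this event and (6).

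*The tests.* For each heavy $A$ we test $c$ against $c'$ on the third group. Let $g_A$ equal $(c+c')/2$ on $A$ and $g$ elsewhere. For a bag $B$, let
$$R_B=ky_B-\sum_{x\in B}g_A(x),\qquad J_B=\sum_{x\in B}1_A(x).$$
For a pair of bags, let
$$T=\frac{(R_B-R_{B'})(J_B-J_{B'})}{2k}+\frac{J_BR_{B'}}{k^2}.$$
Form $K=256H+1$ blocks, each with $b=\lfloor s/(2kK)\rfloor=\Omega(m_0/H)$ disjoint pairs of bags. A block votes for $c$ if its sum of $T$ is positive, and for $c'$ otherwise.

Suppose $c=c^*$; the case $c'=c^*$ follows by changing signs. For the analysis, define the residual of a labeled instance as $r=y-g_A(x)$ if $x\notin E$, and $r=\Delta1_A(x)$ if $x\in E$. A block has at most $s/K$ instances, so by (6) it meets $E$ with probability at most $1/8$. Outside this event, $R_B$ is the sum of the residuals in $B$. It thus suffices to show that the vote computed from the residuals errs with probability at most $1/8$.

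Put $p=Q(A)\ge q/2$. On $A$ we have $\mathbb E[r\mid x]\in[\Delta/4,5\Delta/4]$, since $3\gamma\le\Delta/4$. Therefore
$$\mathbb E[r1_A]\ge p\Delta/4,\qquad\mathbb E[r^21_A]\le p(\sigma^2+2\Delta^2),\qquad\mathbb Er^2\le\sigma^2+\tau^2+2p\Delta^2. \tag{7}$$

Match the instances of $B$ and $B'$ by position. Let $u_i=r_i-r_i'$ and $v_i=1_A(x_i)-1_A(x_i')$. The pairs $(u_i,v_i)$ are iid and centered, so
$$\mathbb ET=\operatorname{Cov}(r,1_A)+p\,\mathbb Er=\mathbb E[r1_A],$$
$$\mathbb E\Big[\Big(\sum u_i\Big)^2\Big(\sum v_i\Big)^2\Big]\le k\,\mathbb E[u^2v^2]+3k^2\,\mathbb Eu^2\,\mathbb Ev^2 .$$
We have $\mathbb Eu^2\le2\mathbb Er^2$, $\mathbb Ev^2\le2p$, and $\mathbb E[u^2v^2]\le4\mathbb E[r^21_A]+4p\,\mathbb Er^2$. The second term of $T$ has second moment at most $p\,\mathbb Er^2$. Together these give
$$\mathbb ET^2\le\frac2k\,\mathbb E[r^21_A]+10p\,\mathbb Er^2 .$$
By (7) and then (5),
$$\frac{\mathbb ET^2}{(\mathbb ET)^2}\le16\Big(\frac{12(\sigma^2+\tau^2)}{p\Delta^2}+\frac4{kp}+20\Big)=O\Big(\frac{m_0}{C_1H}\Big).$$
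For large $C_1$ this is at most $b/8$, and Chebyshev's inequality gives the required bound of $1/8$.

*The survivor.* It follows that $c^*$ wins all its tests, except with probability $e^{2H-K/8}\le e^{-H}$. For any survivor $c$, none of the at most $4\ell$ sets formed from $c$ and $c^*$ is then heavy. Hence $Q(|c-c^*|>12\gamma)\le8\ell q$, and (6) completes the proof. ∎

**Assigning the scales.** Let $L=C\ell^5$ and $\varepsilon^2=2\rho(1/L)$. Since $\mathrm{cap}(1,1/N)\le1$, we have $\varepsilon^2\ge2/N$. We may assume $8\varepsilon\le1$, as the theorem is otherwise trivial. Let
$$\Gamma=\{2^{-j}:\ j\ge0,\ 2^{-j}\ge8\varepsilon\},\qquad q_\gamma=64\varepsilon^2/\gamma^2\le1 .$$
Then $|\Gamma|\le\ell$.

For $\gamma\in\Gamma$ we have $\gamma/8\ge1/N$ and $(\gamma/8)^2q_\gamma>\rho(1/L)$. By the definition of $\rho$,
$$1+\mathrm{cap}(\gamma/8,q_\gamma)>L\,(1+\mathrm{fat}(\gamma/8)).$$
In particular, this dimension is finite. The capacity is nondecreasing in its first argument, so (4) gives
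$$\mathrm{cap}(\gamma,q_\gamma)\ge2C_2\ell^3H_\gamma ,$$
where $C_2$ can be made arbitrarily large by the choice of $C$.

Call $\gamma$ a *source scale* if the first term of $\mathrm{cap}(\gamma,q_\gamma)$ is at least $C_2\ell^3H_\gamma$. Otherwise the second term is at least this large, and we call $\gamma$ a *bag scale*.

At a source scale, Lemma 4.1 gives $c_\gamma$ with $P(|c_\gamma-f|>15\gamma)<\psi(q_\gamma)$. Since $\psi$ is nondecreasing, (1) implies $Q(|c_\gamma-f|>15\gamma)<q_\gamma$. That is,
$$\gamma^2\,Q(|c_\gamma-f|>15\gamma)\le64\varepsilon^2. \tag{8}$$

**Merging the scales.** Given functions $(c_\gamma)_{\gamma\in\Gamma}$ in $\mathcal F$, let
$$I_\gamma(x)=[0,1]\cap[c_\gamma(x)-15\gamma,\ c_\gamma(x)+15\gamma].$$
Intersect these intervals in order of decreasing $\gamma$, stopping before the intersection becomes empty. Let $g(x)$ be the midpoint of the result.

Suppose $\gamma$ is the largest scale with $f(x)\notin I_\gamma(x)$. Then $\gamma<1$, and both $f(x)$ and $g(x)$ lie in $I_{2\gamma}(x)$. So $|g(x)-f(x)|\le60\gamma$. If there is no such scale, then $|g(x)-f(x)|\le30\min\Gamma\le480\varepsilon$. Thus
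$$\|g-f\|_Q^2\le3600\Big(64\varepsilon^2+\sum_{\gamma\in\Gamma}\gamma^2\,Q(|c_\gamma-f|>15\gamma)\Big). \tag{9}$$

**Iteration.** Put $\theta=10^{-6}\ell^{-2}$, and start with $g\equiv1/2$ and $\tau^2=1$. While $\theta\tau^2\ge64\varepsilon^2$, perform the following round.

1. Take $m_0=\lfloor m/(2\ell)\rfloor$ unused bags.
2. At each bag scale, obtain $c_\gamma$ from these bags by Lemma 4.2 with $q=\theta\tau^2/\gamma^2$. If $q>1$, choose $c_\gamma$ arbitrarily.
3. Merge all the scales into a new $g$, and halve $\tau^2$.

There are at most $2\ell$ rounds, so the bags suffice. We check that $\|g-f\|_Q^2\le\tau^2$ is maintained.

If a bag scale exists, then $m\ge C_2\ell^3$, so $m_0\ge m/(4\ell)$. Also $q\ge q_\gamma$, and
$$\frac{q\gamma^2}{\sigma^2+\tau^2}\ge\frac12\min\Big\{\frac{q_\gamma\gamma^2}{\sigma^2},\ \theta\Big\}.$$
The left side of (5) is therefore at least $\frac{\theta}{8\ell}\,C_2\ell^3H_\gamma$, which exceeds $C_1H_\gamma$ for large $C_2$. By Lemma 4.2 and (8), every summand in (9) is at most $9\ell\theta\tau^2$. The new error is at most $36000\,\ell^2\theta\tau^2\le\tau^2/2$, as required.

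At termination, $\tau^2<64\varepsilon^2/\theta=O(\ell^2\varepsilon^2)$. The total failure probability is $O(\ell^2N^{-10})=O(\varepsilon^2)$, and the error never exceeds $1$. This completes the proof of Theorem 3.1. ∎

## 5 Proof of Theorem 3.2

We place a small amount of mass on a shattered set, and show that the data cannot determine $f$ there. For noiseless labels and convex classes we count linear equations. For general classes we pass to a subclass whose range is comparable to its shattering margin, and apply Fano's inequality.

**The hard distributions.** Fix points $x_0,\dots,x_d$ and $p\in(0,1]$. Call $x_1,\dots,x_d$ *rare*. Give each rare point mass $p/d$ under $Q$ and $\psi(p)/d$ under $P$, and put the remaining mass on $x_0$.

To check (1), let $A$ contain a fraction $a$ of the rare points. If $x_0\notin A$, then $P(A)=a\psi(p)\ge\psi(ap)$. If $x_0\in A$, then $P(A)\ge Q(A)\ge\psi(Q(A))$.

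**Convex classes without noise.**

**Lemma 5.1.** Let $\mathcal F$ be convex, $\gamma>0$ and $q\in(0,1]$. Put $W=n\psi(q)+m\min\{1,kq\}$. If $\mathrm{fat}(\gamma)\ge4W+3$, then $R^*\ge\gamma^2q/26$.

*Proof.* Let $d$ be the even integer in $(4W,4W+2]$. Take $\gamma$-shattered points $x_0,\dots,x_d$ with thresholds $t_i$, and use the hard distributions with $p=q$.

On these points, the convex hull of the shattering functions contains the cube $\prod_i[t_i-\gamma,t_i+\gamma]$. Indeed, for any vector $w$, the function $f_{\operatorname{sign}(w)}$ has inner product with $w$ at least that of every point of the cube, so no hyperplane separates such a point from the hull. We may therefore draw $f\in\mathcal F$ so that $f(x_0)=t_0$ and the variables $Z_i=f(x_i)-t_i$, $1\le i\le d$, are iid uniform on $[-\gamma,\gamma]$. Let the labels be noiseless.

Given the instances, each observation reveals one linear function of $Z$. This function is zero unless the observation involves a rare point. The expected number of nonzero functions is at most $W\le d/4$. So with probability at least $1/2$ there are at most $d/2$ of them.

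In that case, write $Z$ in orthonormal coordinates as $(U,V)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, where $U$ determines all the labels. Let $D=\mathbb E\|V-\mathbb E[V\mid U]\|^2$. Gaussians maximize differential entropy for a given variance, so
$$d\ln(2\gamma)=h(U)+h(V\mid U)\le\frac d4\ln\frac{2\pi e\gamma^2}{3}+\frac d4\ln\frac{4\pi eD}{d}.$$
Hence $D\ge24\gamma^2d/(2\pi e)^2\ge\gamma^2d/13$. The risk is at least $\frac12\cdot\frac qd\cdot\frac{\gamma^2d}{13}$. ∎

Now fix $(\gamma,q)$ satisfying the constraints in the definition of $\rho(C\ell^4)$. We must show that $R^*=\Omega(\gamma^2q)$.

Suppose first that $\sigma<N^{-2}$, so that $\mathcal F$ is convex. Replace $q$ by $\max\{q,1/N\}$. This at most doubles $1+\mathrm{cap}(\gamma,q)$, because $\mathrm{cap}(\gamma,1/N)\le1$. Now $q\gamma^2\ge N^{-3}\ge\sigma^2$, so $\mathrm{cap}(\gamma,q)=W$, and Lemma 5.1 applies.

From here on, assume $\sigma\ge N^{-2}$, and write $\Lambda=\mathrm{cap}(\gamma,q)\le N$.

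**A subclass of small range.** Take a $\gamma$-shattered set $S$ of size $d_0=\lfloor C\ell^4(1+\Lambda)\rfloor-1$. View its $2^{d_0}$ shattering functions as vectors in $[0,1]^S$. Let $M(r)$ be the largest number of them in an axis-parallel cube of side $r$.

We have $M(1)=2^{d_0}$, and $M(r)=1$ for $r<2\gamma$. Since $\gamma\ge1/N$, at most $2\ell$ halvings lead from the first case to the second. So some $r\in[2\gamma,1]$ satisfies
$$M(r)/M(r/2)\ge2^{d_0/(2\ell)}.$$

Let $\mathcal G$ be the class on $S$ formed by $M(r)$ of these functions lying in one cube of side $r$. Every $(r/4)$-cover of $\mathcal G$ has at least $M(r)/M(r/2)$ members. By (2),
$$1+\mathrm{fat}_{\mathcal G}(r/32)=\Omega\Big(\frac{d_0}{\ell\ln^2(8d_0)}\Big)=\Omega\Big(\frac{C}{\ln^2C}\,\ell(1+\Lambda)\Big).$$
For large $C$, the class $\mathcal G$ therefore $(r/32)$-shatters points $x_0,\dots,x_d$ with $d\ge100\ell(1+\Lambda)$.

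Use the hard distributions on these points, with $p=q\gamma^2/r^2\le q$. Since $\psi(p)\le(\gamma^2/r^2)\psi(q)$, comparing the terms of (3) gives
$$\mathrm{cap}(r,p)\le\Lambda. \tag{10}$$

**A packing with a nearly common mean.** By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ sign patterns on the rare points that pairwise differ in at least $d/4$ places. The corresponding functions in $\mathcal G$ satisfy
$$\|f-f'\|_Q^2\ge\frac p4\Big(\frac r{16}\Big)^2=\frac{\gamma^2q}{1024}. \tag{11}$$

Let $\delta=\sigma/\sqrt N\ge N^{-3}$. By the pigeonhole principle, there is a subfamily $\mathcal G'$ on which $f(x_0)$ and $\mathbb E_Qf$ each vary by at most $\delta$, and
$$\ln|\mathcal G'|\ge d/8-2\ln(1+1/\delta)\ge d/8-8\ell .$$
Draw $f$ uniformly from $\mathcal G'$, and add $N(0,\sigma^2)$ noise to each label. Fix $f_0\in\mathcal G'$ and put $v=f-f_0$. Then $|v|\le r$ at the rare points, while $|v(x_0)|\le\delta$ and $|\mathbb E_Qv|\le\delta$.

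**Information in the data.** The instances are independent of $f$. Given the instances of a bag $B$, its label sum has Gaussian noise of variance $k\sigma^2$. Its mutual information with $f$ is thus at most
$$\tfrac12\ln\big(1+V_B/(k\sigma^2)\big),\qquad V_B=\mathbb E_f\Big(\sum_{x\in B}v(x)\Big)^2 .$$
We bound the expectation of this quantity in two ways.

- We have $\mathbb EV_B\le k(pr^2+\delta^2)+k^2\delta^2$. This gives the bound $pr^2/(2\sigma^2)+k/N$.
- Always $V_B\le k^2$, and $V_B\le k^2\delta^2$ if $B$ has no rare point. Since $k/\sigma^2\le N^5$, this gives the bound $3\ell\min\{1,kp\}+k/N$.

Similarly, a source example has mutual information with $f$ at most
$$\tfrac12\psi(p)\ln(1+r^2/\sigma^2)+\frac1N\le3\ell\,\psi(p)\min\{1,r^2/\sigma^2\}+\frac1N .$$

The observations are independent given $f$, so the total information is at most the sum of these bounds. By (10), it is at most $3\ell\Lambda+1$. Fano's inequality shows that every rule misidentifies $f$ with probability at least
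$$1-\frac{3\ell\Lambda+2}{d/8-8\ell}\ge\frac12 .$$
Round an estimator to the nearest member of $\mathcal G'$. By (11), this gives $R^*\ge\gamma^2q/8192$, which completes the proof of Theorem 3.2. ∎

## 6 Proof of Corollary 3.3

In this section constants may depend on $\mathcal F$. Any pair $(\gamma,q)$ that contributes to $\rho(1/(C\ell^5))$ satisfies
$$1+n'q+m\min\{1,kq\}\le L'\gamma^{-\alpha},\qquad L'=O(\ell^5).$$

Let $m\ge1$. If $kq\le1$, then $\gamma^2q\le L'\gamma^{2-\alpha}/(n'+mk)\le L'/(n'+mk)$. If $kq>1$, then $\gamma\le(L'/m)^{1/\alpha}$ and $(n'+m)q\le L'\gamma^{-\alpha}$. In that case
$$\gamma^2q\le\frac{L'\,(L'/m)^{2/\alpha-1}}{n'+m}.$$
Theorem 3.1 now gives the upper bound.

For the lower bound, apply Lemma 5.1 twice. For $q=m/(n'+m)$ we have $W\le2m$, so $\gamma$ may be a small constant times $m^{-1/\alpha}$. For $q=1/(n'+mk)$ we have $W\le1$, so $\gamma$ may be a small constant. These choices give the two terms.

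If $m=0$, the first display gives $\gamma^2q\le L'/(1+n')$. Lemma 5.1 with $q=1/(1+n')$ gives the matching lower bound. ∎

## 7 Proof of Theorem 3.4

We make a large error at two rare points that the source has missed. We then hide it from every bag, using small oscillations between the source points.

Let $f\equiv1/2$. Let $P=Q$ put mass $1/n$ on each of $3/4$ and $1$, and spread the rest uniformly on $[0,1/2]$. The source misses both atoms with probability $(1-2/n)^n\to e^{-2}>1/8$. Condition on any such source sample. It suffices to construct $h$ with probability $1-o(1)$ over the bags.

**The error.** Let $s$ vanish on $[0,1/2]$, take the values $1/16$ at $3/4$ and $-1/16$ at $1$, and be linear in between. Then $s$ is $\frac12$-Lipschitz. Each bag sum $b_j=\sum_{x\in B_j}s(x)$ has mean zero and variance at most $1$. By Markov's inequality, $\|b\|_1\le m^{3/2}$ with probability $1-o(1)$.

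**The oscillations.** Divide $[0,1/2]$ into $2n$ equal cells, and fix $n$ of them that contain no source point. On the $i$th such cell, let $\phi_i$ interpolate the values $0,1,0,-1,0$ linearly at five equally spaced points including the endpoints. Let $\phi_i$ vanish elsewhere. Define
$$S_{ji}=\sum_{x\in B_j}\phi_i(x),\qquad u_j=\sum_i\operatorname{sign}(S_{ji})\,\phi_i,\qquad M_{j'j}=\sum_{x\in B_{j'}}u_j(x).$$

A bag has exactly one point in a given cell with probability tending to $e^{-1/2}/2$, and $|\phi_i|$ averages $1/2$ on its cell. So $M_{jj}=\sum_i|S_{ji}|$ has mean at least $n/8$ for large $n$. Changing one instance changes $M_{jj}$ by at most $2$. By McDiarmid's inequality, all diagonal entries are at least $n/10$ with probability $1-o(1)$.

For $j'\ne j$, condition on $B_j$. Then $M_{j'j}$ is a sum of $n$ independent centered terms bounded by $1$, so $\mathbb E|M_{j'j}|\le\sqrt n$. Since $m^2\sqrt n=o(n)$, the off-diagonal entries have total absolute value at most $n/20$ with probability $1-o(1)$.

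**Cancellation.** On these events, $\|Mw\|_1\ge(n/20)\|w\|_1$ for all $w$. So $Mw=-b$ has a solution with
$$a:=\|w\|_1\le20m^{3/2}/n=o(n^{-\beta}).$$
The function $u=\sum_jw_ju_j$ is bounded by $a$ and is $16na$-Lipschitz. Its $\beta$-Hölder constant is therefore at most $(2a)^{1-\beta}(16na)^\beta=o(1)$.

Thus $h=f+s+u$ lies in $\mathcal F_\beta$ for large $n$. It equals $f$ at every source point, and has the same sum as $f$ on every bag. The two atoms give $\|h-f\|_Q^2\ge\frac2n\cdot\frac1{256}=\frac1{128n}$. ∎

## 8 Conclusion

Up to the logarithmic slack in Theorems 3.1 and 3.2, and under their hypotheses, the risk of well-specified hybrid LLP is found by comparing the fat-shattering dimension with the capacity (3) at each scale. Source labels and bags add at any one scale. At low noise they can be strong at different scales, so their effects on the risk can multiply.

Our learner enumerates covers, and uses $\sigma$ and $\psi$. It remains open to find an efficient learner that adapts to both. Theorem 3.4 concerns the source and bag losses only. Whether an alignment penalty such as that of Singh et al. (2024) can recover the gain is also open.

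## A Useful Analytical Tools

The following is a standard double-sampling estimate (cf. Anthony and Bartlett, 2000), proved here in the form used above.

**Lemma A.1.** Fix $f$ and $a>0$, and let $H$ be as in (4). Let $x_1,\dots,x_s$ be iid from a distribution $\mu$, where $1\le s\le N$. For $h\in\mathcal F$, let $t(h)$ be the number of $i$ with $|h(x_i)-f(x_i)|>a\gamma$. With probability at least $1-2e^{-H}$, every $h\in\mathcal F$ satisfies
$$\mu\big(|h-f|>(a+2)\gamma\big)\le32\,(t(h)+H)/s .$$

*Proof.* Suppose some $h$ violates the inequality, and draw a second sample of size $s$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $16(t(h)+H)$ points where $|h-f|>(a+2)\gamma$.

Take a minimum $\gamma$-cover on the union of the two samples, and let $c$ approximate $h$. Let $t_1$ and $t_2$ count the points with $|c-f|>(a+1)\gamma$ in the first and second samples. Then $t_1\le t(h)$, and so $t_2\ge16(t_1+H)$. With $t=t_1+t_2$, this implies $t\ge16H$ and $t_2-t_1\ge t/2$.

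Now swap the $i$th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law and the cover, and it preserves $t$ for each fixed $c$. The difference $t_2-t_1$ becomes a sum of at most $t$ independent signs. By Hoeffding's inequality, the event above has probability at most $e^{-t/8}\le e^{-2H}$. A union bound over the at most $e^H$ members of the cover completes the proof. ∎
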